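\documentclass[reqno,10pt]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{remark}
\newtheorem{Rmk}[Thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\sfc}{\mathsf c}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\epsilon}
\newcommand{\Kf}{K_{\mathrm{far}}}
\newcommand{\nm}[2]{\lVert#1\rVert_{#2}}
\DeclareMathOperator{\supp}{supp}
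\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Sharp Grashof exponents for absorbing balls]{Sharp Grashof exponents for the higher-order absorbing balls of the periodic two-dimensional Navier--Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the worst-case exponent with which Sobolev norms on the global attractor of the periodic, two-dimensional Navier--Stokes equations grow in the Grashof number $G$, when a smooth steady force is held fixed and the viscosity $\nu$ tends to zero. For every such force, the radius of the absorbing ball in $H^k$ is $O(\nu G^{(k+1)/2})$. This lowers the exponent $k$ in the bounds of Dascaliuc, Foias, and Jolly and of Biswas, Brown, and Martinez. The main result is that the exponent cannot be lowered further. We construct one steady $C^\infty$ force whose attractor has $H^k$--radius $\nu G^{(k+1)/2-o(1)}$ as $\nu\to0$, for every $k\geq1$. For this force the palinstrophy reaches $\nu^2G^{3-o(1)}$ on the attractor, although its long-time averages never exceed $\nu^2G^2$. The extreme states lie on the unstable set of a shear flow, where slowly growing waves mix the vorticity down to the viscous scale.
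\end{abstract}

\maketitle

{\noindent\small\textbf{Keywords:} 2D Navier--Stokes equations, global attractor, absorbing ball, palinstrophy, Grashof number, interpolant observables, chaotic mixing}

\section{Introduction}\label{sect:intro}

Quantitative results on the long-time behavior of viscous fluids, from the counting of degrees of freedom to the convergence of data assimilation algorithms \cite{AOT}, rest on bounds for the global attractor. The basic model is the two-dimensional (2D) Navier--Stokes equations (NSE) on the torus,
\begin{align}\label{eq:nse}
\partial_tu+(u\cdot\nabla)u=-\nabla p+\nu\Delta u+f,\qquad\nabla\cdot u=0,
\end{align}
with velocity $u$, pressure $p$, viscosity $\nu$, and steady force $f$. Bounds are expressed through the Grashof number $G=\nm f{L^2}/\nu^2$. In units of $\nu$, the attractor has radius at most $G$ in $H^1$, and laminar flows show that this is sharp. Laminar flows have no small scales, so they do not test the bounds in $H^k$ for $k\geq2$. These are the norms that measure how fine a structure the flow can create by itself, long after its initial state has been forgotten.

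Dascaliuc, Foias, and Jolly \cite{DFJ05} bounded the $H^2$--radius by a multiple of $G^2$; see also \cite{DFJ10,FJL}. In their work on mesh-free interpolant observables, Biswas, Brown, and Martinez \cite{BBM} obtained the bound $G^k$ in $H^k$ for all $k\geq2$. These radii control the error of their higher-order interpolants and enter their synchronization estimates. Other lines of work suggest different values. The time average of the squared $H^2$--norm is at most $G^2$, which places Kraichnan's dissipation wavenumber below a multiple of $G^{1/3}$. Estimates based on the maximum principle \cite{HKR,Kuk}, see also \cite{BJMT}, lead instead to the wavenumber $G^{1/2}$, up to logarithms.

Much less is known from below. Maximal growth of the palinstrophy $\nm u{\dot H^2}^2$ from optimized initial data has been computed in \cite{AP,ADS}. Rapid growth of derivatives of the vorticity, in the supremum norm, is known for the Euler equations \cite{KS,Zla}. Mixing down to the diffusive scale has been proved for passive scalars in randomly forced flows \cite{BBPS}. None of these results concerns the attractor of \eqref{eq:nse}. There the initial data cannot be chosen, the transported scalar is the vorticity itself, and a fixed force is far too weak to prescribe the motion. To our knowledge, the sharp exponent has not been identified for any $k\geq2$.

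We show that the sharp exponent is $(k+1)/2$. The upper bound holds for every fixed smooth force. It is a short energy estimate in the spirit of \cite{HKR,Kuk}. The main contribution is the lower bound: for one particular force $f=(F(x_2),0)$, of class $C^\infty$ and independent of time and viscosity, the $H^k$--radius of the attractor is $G^{(k+1)/2-o(1)}$ as $\nu\to0$, for all $k\geq1$ at once. This requires more than the presence of small scales. A vorticity jump of full size across one layer of unit length and width $G^{-1/2}$ would fall short by a factor $G^{1/4}$. A portion $G^{-o(1)}$ of the largest possible enstrophy has to arrive at the viscous scale at the same moment.

The mechanism is as follows. The force sustains a chain of widely separated shear layers. Each layer carries a neutral wave, and the weak coupling between neighbors makes these waves grow at many different slow rates. The amplitude of the first wave is therefore a sum of exponentials whose coefficients we may choose. Fluid particles near its critical line obey a pendulum equation, with that amplitude in the role of gravity. We give the amplitude many double zeros. Between two zeros the pendulum twists its phase plane strongly, and at each zero it squeezes it. The alternation mixes a small variation of vorticity down to the viscous scale, while the waves themselves are still in the linear regime.

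Several of the ingredients are classical. The quadratic form that controls the waves is Arnold's \cite{Arn}. Instability by the coupling of waves of opposite signature is described in \cite{Cai}. That vorticity can be stirred almost passively in a critical layer, and that waves can make the stirring chaotic, is familiar from \cite{Ste,dCM}. Our treatment of the pendulum uses the cone argument for standard maps with a large parameter; see \cite{Chi,BXY}.

Section \ref{sect:prelim} fixes the setting, and the force is constructed in Section \ref{sect:force}. The results are stated in Section \ref{sect:statements} and proved in Section \ref{sect:proofs}. The analysis of the pendulum, which involves only ordinary differential equations, is given in Appendix \ref{sect:app}.

\section{Mathematical Preliminaries}\label{sect:prelim}

Let $\T=\R/2\pi\Z$. We denote by $\dot H^s_\sigma$ the space of mean-free, divergence-free vector fields on $\T^2$ with norm $\nm u{\dot H^s}=\nm{(-\Delta)^{s/2}u}{L^2}$, and by $P_\kappa$ the projection onto wavenumbers of modulus at most $\kappa$. The vorticity $\omega=\curl u$ satisfies $\nm\omega{\dot H^{s-1}}=\nm u{\dot H^s}$. Forces are always nonzero, mean-free, and divergence-free. As in \cite{BBM}, we set
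\begin{align}\notag
G=\frac{\nm f{L^2}}{\nu^2},\qquad\sigma_k=\frac{\nm f{\dot H^k}}{\nm f{L^2}}\geq1.
\end{align}

We recall some classical facts \cite{CF}. If $f\in\dot H^{k-1}_\sigma$, then for positive times the solutions of \eqref{eq:nse} are continuous in $\dot H^k$ and locally square-integrable in $\dot H^{k+1}$. The global attractor $\cA=\cA(\nu,f)$ consists of the values of those solutions that exist and stay bounded in $L^2$ for all negative times. Every closed absorbing ball contains it. We write
\begin{align}\notag
\cR_s=\nu^{-1}\sup_{u\in\cA}\nm u{\dot H^s}.
\end{align}
The enstrophy balance shows that the ball of radius $2\nu G$ in $\dot H^1_\sigma$ is absorbing, and that
\begin{align}\label{est:mean}
\cR_1\leq G,\qquad\limsup_{T\to\infty}\frac1T\int_1^T\nm{u(t)}{\dot H^2}^2\,dt\leq\nu^2G^2.
\end{align}
The following bound is \cite[Theorem 3.1]{DFJ05} for $k=2$ and \cite[Theorem 4.1]{BBM} in general. We quote it for comparison.

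\begin{Thm}\label{thm:BBM}
If $k\geq2$ and $f\in\dot H^{k-1}_\sigma$, then $\cR_k\leq c_k(\sigma_{k-1}^{1/k}+G)^{k-1}G$.
\end{Thm}

We will use the Gagliardo--Nirenberg inequality for mean-free functions on $\T^2$,
\begin{align}\label{est:GN}
\nm{\nabla^a\omega}{L^{2k/a}}\leq c_k\nm\omega{L^\infty}^{1-a/k}\nm\omega{\dot H^k}^{a/k},\qquad1\leq a\leq k.
\end{align}
We also use Nash's estimate \cite{Nash}, combined with the Poincar\'e inequality. If $\nabla\cdot u=0$ and $\theta$ is a mean-free solution of $\partial_t\theta+u\cdot\nabla\theta=\Delta\theta$ on $\T^2$, then
\begin{align}\label{est:nash}
\nm{\theta(t)}{L^\infty}\leq c\,(t-t')^{-1/2}e^{-(t-t')/2}\nm{\theta(t')}{L^2},\qquad t>t',
\end{align}
with $c$ independent of $u$.

The lower bound will be proved on the long torus $\T_N=\T\times(\R/2\pi N\Z)$, with coordinates $(x,y)$. Let $\Pi$ be the projection that removes the average in $x$, and let $\nabla^\perp=(-\partial_y,\partial_x)$. The mean-free velocity with mean-free vorticity $\theta$ is
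\begin{align}\label{def:BS}
v=\nabla^\perp\psi+(\bar v(y),0),\qquad\psi=\Delta^{-1}\Pi\theta,\qquad\bar v'=-(1-\Pi)\theta.
\end{align}
On the Fourier mode $e^{\ii kx}$, $k\neq0$, the operator $-\Delta^{-1}$ is convolution with the periodization of $e^{-|ky|}/(2|k|)$. Thus the kernel of $\nabla\Delta^{-1}\Pi$ has the usual singularity at the origin and decays like $e^{-|y|}$. The standard Biot--Savart estimates therefore hold uniformly in $N$:
\begin{gather}
\nm\psi{H^1}\leq C\nm\theta{L^2},\qquad\nm v{L^\infty}\leq C_\delta\big(\nm\theta{L^1}+\nm\theta{L^{2+\delta}}\big),\quad\delta>0,\label{est:BS}\\
\nm{\nabla v}{L^\infty}\leq C\log(1/\rho)\nm\theta{L^\infty}+C\rho\nm{\nabla\theta}{L^\infty},\quad0<\rho<1/2.\label{est:log}
\end{gather}
There is also a local form. For fixed $y_0>0$, the $C^1$--norm of $v$ on $\{|y|\leq y_0\}$ is bounded by $C\nm\theta{L^1}$ plus the right side of \eqref{est:log}, with the suprema taken over $\{|y|\leq2y_0\}$.

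\section{Shear Layers and the Construction of the Force}\label{sect:force}

\subsection{A single layer}
We call a smooth function $K\geq0$ \emph{tame} if $|K'|\leq C_\delta K^{1-\delta}$ for every $\delta\in(0,1)$. An example is the even bump $\chi(y)=c\exp(-1/(1-y^2))$, supported in $[-1,1]$ and normalized to have integral one.

\begin{Lem}\label{lem:layer}
There are $L_0,y_0>0$ and smooth functions $U_b:\R\to\R$, depending affinely on $b\in[0,1]$, with the following properties.
\begin{enumerate}
\item[(i)] $U_b$ is nondecreasing, it vanishes only at $0$, and $\supp U_b'\subset[-L_0,L_0]$.
\item[(ii)] $U_b''=-K^bU_b$, where the $K^b\geq0$ are tame and bounded in $C^2$, uniformly in $b$, and $|K^b-K^0|\leq Cb$.
\item[(iii)] On $[-2y_0,2y_0]$ one has $K^0=0$ and $U_b'=1+bg$, where $g''<0$.
\item[(iv)] The lowest eigenvalue of $-\partial_y^2-K^0$ on $\R$ is $-1$, and its positive eigenfunction $\phi$ satisfies
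\[
\cP:=\int_\R\frac{K^0\phi^2}{U_0}\,dy\neq0.
\]
\end{enumerate}
\end{Lem}

\begin{proof}
For $L\geq3$, define $U_b$ by
\[
U_b''(y)=\chi(y+3)-\chi(y-L)-by\chi(y),\qquad U_b'(-\infty)=0,\qquad U_b(0)=0.
\]
Then $U_0(y)=y$ on $[-2,L-1]$, and $U_b'=U_0'+bg$, where $g(y)=-\int_{-\infty}^ys\chi(s)\,ds$. The function $g$ is nonnegative, is supported in $[-1,1]$, and has $g''(0)<0$. This gives (i) and (iii). Property (ii) follows from
\[
K^b=\frac{\chi(y+3)}{|U_b|}+\frac{\chi(y-L)}{U_b}+b\chi(y)\frac y{U_b}.
\]
When $b=0$, the first term does not depend on $L$, and the second tends to zero uniformly as $L\to\infty$. A nontrivial potential well on the line has a simple, isolated, negative lowest eigenvalue. Hence the normalized ground state converges in $L^2$ to a positive function $\phi_\infty$, and $\cP\to-\int\chi(y+3)\phi_\infty^2U_0^{-2}\,dy<0$. Fix $L$ with $\cP<0$. If the lowest eigenvalue is $-a^2$, replace $U_b(y)$ by $aU_b(y/a)$.
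\end{proof}

The stream function $\phi(y)e^{\ii x}$ is a stationary wave on the shear $U_0$. The small term $bg$ supplies the vorticity that will be mixed. We put $r_b=-U_b(+\infty)/U_b(-\infty)>0$ and $r=r_0$. Since $\phi=\frac12e^{-|\cdot|}*(K^0\phi)$, there are $C_\pm>0$ such that
\begin{align}\label{eq:tails}
\phi(y)=C_\pm e^{\mp y}\quad\text{for }\pm y\geq L_0,\qquad\int_\R e^{\pm y}K^0\phi\,dy=2C_\pm.
\end{align}

\subsection{Chains of layers}
A chain depends on two integers, $j\geq5$ and $N$. We set
\begin{align}\label{def:par}
n=80000j^2,\qquad M=2n+5,\qquad D=\log N,\qquad b=N^{-2j-10}.
\end{align}
In the construction and in the proof of the lower bound, the constants $c,C>0$ and those implied by $O(\cdot)$ depend only on $j$. We always assume $N\geq N_*(j)$, where the threshold $N_*(j)$ depends only on $j$ and will be increased finitely many times. The numerical exponents have not been optimized.

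Define $\cU=\cU_{j,N}$ by
\begin{align}\label{def:chain}
\cU(y)=(-r_b)^lU_b(y-lD)\quad\text{for }|y-lD|\leq D/2,\qquad0\leq l<2M.
\end{align}
Adjacent plateaus match by the definition of $r_b$. We may assume $2MD\leq\sqrt N/4$, and we extend $\cU$ by constants to $(-\infty,\sqrt N]$. For $y\geq\sqrt N$ we put $\cU(y)=c_1+c_2U_0(y/\sqrt N-L_0-2)$, where $c_1,c_2\in\R$ are chosen so that $\cU$ is smooth and $\cU(+\infty)=\cU(-\infty)$. We refer to this last, wide layer as the \emph{closing layer}.

\subsection{The force}
We place shrinking copies of these profiles side by side. Let $N_i=2^{10^i}$. Choose $i_0$ and integers $j_i\geq5$, for $i\geq i_0$, such that
\begin{align}\notag
j_i\leq j_{i+1}\leq j_i+1,\qquad j_i\to\infty,\qquad N_i\geq N_*(j_i).
\end{align}
Such a sequence exists whatever the function $N_*$ is, and none of the constants below depends on the sequence. With $\cU_i=\cU_{j_i,N_i}$, set
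\begin{align}\label{def:f}
W_i(x_2)=N_i^{-j_i-1}\big[\cU_i\big(N_i(x_2-2^{-i})\big)-\cU_i(-\infty)\big],\qquad V=\sum_{i\geq i_0}W_i,\qquad f=(-V''(x_2),0).
\end{align}
If $N_*$ is large, $W_i$ is supported in $\{|x_2-2^{-i}|\leq2^{-i-3}\}$, and these intervals are disjoint. Moreover,
\begin{align}\label{est:W}
\nm{W_i}{C^{j_i}}\leq2^{-i},\qquad\nm{W_i''}{L^\infty}\leq N_i^{2-j_i}.
\end{align}
Since $j_i\to\infty$, it follows that $V\in C^\infty(\T)$.

Each $W_i$ will serve a range of viscosities. Fix $i$, write $N=N_i$ and $j=j_i$, and magnify the $i$--th chain:
\[
U(y)=N^{j+1}V(2^{-i}+y/N)+\cU(-\infty).
\]
This function is $2\pi N$--periodic. Let $K_l=K^0(\cdot-lD)$ for $0\leq l<2M$.

\begin{Lem}\label{lem:profile}
There are smooth $2\pi N$--periodic functions $\Kf\geq0$ and $\sfc$ such that, with $K=\Kf+\sum_lK_l$,
\begin{enumerate}
\item[(P1)] $U=\cU$ and $\Kf=\sfc=0$ on $\{|y|\leq\sqrt N/2\}$;
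\item[(P2)] $|U''+K(U-\sfc)|\leq Cb$ and $\nm U{C^1}+\nm{\sfc}{C^1}\leq CN^{j+1}$;
\item[(P3)] $\Kf$ is tame with absolute constants, and $\nm{\Kf}{C^2}\leq C/N$;
\item[(P4)] $\dist(\supp\sfc',\supp K)\geq\sqrt N/3$.
\end{enumerate}
\end{Lem}

\begin{proof}
Consider the interval $\{|y|\leq\sqrt N/2\}$, the intervals occupied by the chains of index less than $i$, and those occupied by the closing layers of index at most $i$. Their mutual distances are at least $\sqrt N$. On the first we take $\Kf=\sfc=0$, and there (P2) follows from Lemma \ref{lem:layer}(ii).

On each of the other intervals, $U''=-\Kf(U-\sfc)$ holds exactly, with a constant $\sfc$ in the range of $U$. Here $\Kf$ is a sum of disjointly supported translates of a function $a^2K^{b'}(ay)$, with $b'\in[0,1]$ and $a\leq N^{-1/2}$. This gives (P3). In the gaps we set $\Kf=0$ and let $\sfc$ vary only in the middle third, which gives (P4). Only the $W_{i'}$ with $i'>i$ contribute to $U''$ in the gaps. By \eqref{est:W}, $|U''|\leq N^{j-1}N^{10(2-j)}\leq b$ there. The $C^1$--bounds also follow from \eqref{est:W}.
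\end{proof}

Finally, we rescale the equation. Let
\begin{align}\label{def:eps}
\eps=\nu^2N^{j+2},
\end{align}
and let $\theta$ be a mean-free solution on $\T_N$ of
\begin{align}\label{eq:theta}
\partial_t\theta+U\partial_x\theta-U''\partial_x\psi+v\cdot\nabla\theta=\eps\Delta\theta,
\end{align}
with $\psi,v$ given by \eqref{def:BS}. Put $\mathbf u=(U,0)+v$, and let $\bar U$ be the mean of $U$. Direct substitution shows that
\[
u(x_1,x_2,t')=\nu^{-1}N^{-j-1}\big[\mathbf u\big(Nx_1+\bar Ut,\,N(x_2-2^{-i}),\,t\big)-(\bar U,0)\big],\qquad t=\nu^{-1}N^{-j}t',
\]
is a mean-free solution of \eqref{eq:nse} with the force \eqref{def:f}. With $\omega=\curl\mathbf u=-U'+\theta$, it satisfies
\begin{align}\label{eq:scale}
\nm{u(t')}{\dot H^2(\T^2)}=\nu^{-1}N^{-j+1/2}\nm{\nabla\omega(t)}{L^2(\T_N)}.
\end{align}
If $\theta$ exists and is bounded for all negative times, then $u$ lies on $\cA$.

\section{Statements of Main Results}\label{sect:statements}

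The first theorem replaces $G$ by $\sigma_1G^{1/2}$ inside the parentheses of Theorem \ref{thm:BBM}.

\begin{Thm}\label{thm:upper}
Let $k\geq2$ be an integer and $f\in\dot H^{k-1}_\sigma$. For each bounded set of initial data in $\dot H^1_\sigma$ there is a time $t_0$ such that the corresponding solutions of \eqref{eq:nse} satisfy
\begin{align}\label{est:upper}
\frac{\nm{u(t)}{\dot H^k}}\nu\leq c_k\big(\sigma_{k-1}^{1/k}+\sigma_1G^{1/2}\big)^{k-1}G,\qquad t\geq t_0,
\end{align}
where $c_k$ depends only on $k$. In particular, for a fixed smooth force, $\cR_s=O(G^{(s+1)/2})$ as $\nu\to0$, for every real $s\geq1$.
\end{Thm}

The second theorem is the main result. It shows that one force attains all of these exponents.

\begin{Thm}\label{thm:main}
Let $f$ be the $C^\infty$ force \eqref{def:f}, which is independent of time and of $\nu$. There are points $u_\nu\in\cA(\nu,f)$ such that, for every real $s\geq1$,
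\begin{align}\label{eq:main}
\lim_{\nu\to0}\frac{\log(\nm{u_\nu}{\dot H^s}/\nu)}{\log G}=\lim_{\nu\to0}\frac{\log\cR_s}{\log G}=\frac{s+1}2.
\end{align}
Moreover, for each $\delta\in(0,1/2)$,
\begin{align}\label{eq:tail}
\nm{(1-P_\kappa)u_\nu}{\dot H^1}\geq\nu G^{1-o(1)},\qquad\text{where }\kappa=G^{1/2-\delta}.
\end{align}
\end{Thm}

Thus no bound $\cR_k\leq CG^\alpha$ with $\alpha<(k+1)/2$ holds for all smooth forces and large $G$, even if $C$ may depend on all of the shape factors.

The two theorems also identify the resolution at which interpolation captures the vorticity of every state on this attractor. Inequality \eqref{eq:approx} below holds for the interpolants of \cite{BBM} that interpolate optimally at level $k$ and uniformly at scale $h$. The inverse inequality \eqref{eq:inverse} holds, for instance, for $P_{1/h}$ and for $C^1$ splines on a uniform mesh of size $h$.

\begin{Cor}\label{cor:interp}
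Let $f$ be as in Theorem \ref{thm:main}. Fix $c_0>0$, $\delta\in(0,1/2)$, and an integer $k\geq2$. For each $\nu$, let $h=h(\nu)>0$ and let $I_h$ be a map from $\cA$ to $H^1$, not necessarily linear. The following hold as $\nu\to0$.
\begin{enumerate}
\item[(i)] If, for all $u\in\cA$,
\begin{align}\label{eq:approx}
\nm{u-I_hu}{\dot H^1}\leq c_0h^{k-1}\nm u{\dot H^k},
\end{align}
then $\sup_{\cA}\nm{u-I_hu}{\dot H^1}=O\big(\nu G\,(hG^{1/2})^{k-1}\big)$.
\item[(ii)] If $h\geq G^{-1/2+\delta}$ and, for all $u\in\cA$,
\begin{align}\label{eq:inverse}
\nm{I_hu}{\dot H^2}\leq c_0h^{-1}\nm{I_hu}{\dot H^1},
\end{align}
then $\sup_{\cA}\nm{u-I_hu}{\dot H^1}\geq\nu G^{1-o(1)}$.
\end{enumerate}
\end{Cor}

\begin{Rmk}
By \eqref{est:mean}, a solution spends at most a fraction $G^{-1+o(1)}$ of its time with palinstrophy as large as that of $u_\nu$. Theorem \ref{thm:main} therefore describes bursts, during which the enstrophy dissipation exceeds every possible long-time average by a factor $G^{1-o(1)}$. It makes no assertion about averaged spectra.
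\end{Rmk}

\begin{Rmk}
The force \eqref{def:f} is specially constructed and is not analytic. We give no rate for the $o(1)$, and we do not know whether a trigonometric polynomial can attain the same exponents. Theorem \ref{thm:BBM} is proved in \cite{BBM} in the presence of hyperviscosity as well. Our upper bound uses \eqref{est:nash} and does not cover that case.
\end{Rmk}

\section{Proofs of Main Results}\label{sect:proofs}

We begin with the upper bound. For the lower bound, Section \ref{sect:waves} produces solutions on the attractor with prescribed wave amplitudes, Section \ref{sect:mix} shows that one of them has large palinstrophy, and Section \ref{sect:end} returns to the original variables.

\subsection{Higher-order absorbing balls: Proof of Theorem \ref{thm:upper}}
By scaling we may take $\nu=1$. In this subsection constants depend only on $k$. Let $\Lambda=\sigma_1G=\nm{\curl f}{L^2}$. By Duhamel's formula and \eqref{est:nash}, after a time that is uniform over the bounded set,
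\[
\nm\omega{L^\infty}\leq c\Lambda,\qquad\nm\omega{L^2}\leq2G.
\]
Put $X=\nm\omega{\dot H^{k-1}}^2$ and $Z=\nm\omega{\dot H^k}$. Since $\nabla\cdot u=0$, the Leibniz rule gives
\[
\frac12\frac{dX}{dt}+Z^2\leq c\sum_{l=1}^{k-1}\int|\nabla^lu||\nabla^{k-l}\omega||\nabla^{k-1}\omega|+\sigma_{k-1}GZ.
\]
We place $\nabla^{k-l}\omega$ in $L^{2k/(k-l)}$ and $\nabla^{k-1}\omega$ in $L^{2k/(k-1)}$. We place $\nabla^lu$ in $L^{2k/(l-1)}$ if $l\geq2$, and in $L^k$ if $l=1$. In each case the reciprocal exponents add up to at most one. The Calder\'on--Zygmund inequality and \eqref{est:GN} bound each integral by $c\Lambda^{1+2/k}Z^{2-2/k}$. By Young's inequality, and since $\sigma_1\geq1$ and $k+2\leq2k$,
\[
\frac{dX}{dt}+Z^2\leq c\Lambda^{k+2}+c\sigma_{k-1}^2G^2\leq\Gamma,\qquad\Gamma:=cG^2\big(\sigma_{k-1}^{1/k}+\sigma_1G^{1/2}\big)^{2k}.
\]
Interpolation gives $Z^2\geq(2G)^{-2/(k-1)}X^{k/(k-1)}$. This damping is superlinear, so $X\leq(2G)^{2/k}(2\Gamma)^{(k-1)/k}$ after a further time that does not depend on the initial value of $X$. This is \eqref{est:upper}. The last assertion follows from the invariance of $\cA$ and interpolation. \qed

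\subsection{Slow waves on the attractor}\label{sect:waves}
In this subsection and the next we fix $i$, work with \eqref{eq:theta} on $\T_N$, and assume that
\begin{align}\label{cond:eps}
N^{-40j^2}\leq\eps\leq N^{-2}b.
\end{align}
Let $\varrho=K+b$, and define
\[
\nm\theta*^2=\int\frac{\theta^2}\varrho,\qquad Q(\theta)=\nm\theta*^2-\nm{\nabla\psi}{L^2}^2,\qquad S(\theta)=\nm{\theta/\varrho}{L^\infty}.
\]
Tameness gives $|\varrho'|\leq C_\delta b^{-\delta}\varrho$. Taking $\delta$ small in terms of $j$ and using (P2) and (P3), we obtain
\begin{align}\label{est:rho}
\nm\varrho{C^2}+\nm\varrho{L^1}\leq C,\qquad|\varrho'|\leq N^{1/100}\varrho,\qquad|U''|\leq CN^{j+1}\varrho.
\end{align}
In particular, $\nm\theta{L^1}+\nm\theta{L^2}\leq C\nm\theta*$.

Next we define the wave amplitudes. Fix $\xi\in C_c^\infty(\R\setminus\{0\})$ equal to one on $\supp K^0$. Write $\phi_l=\phi(\cdot-lD)$ and $\xi_l=\xi(\cdot-lD)$, and let $\tilde\phi_l$ be the $2\pi N$--periodization of $\phi_l$, so that $(1-\partial_y^2)\tilde\phi_l=K_l\phi_l$. With $\hat\theta(y)=\pi^{-1}\int_\T\theta e^{-\ii x}dx$, set
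\[
z_l=\frac1{\cP}\int\frac{\xi_l\phi_l\,\hat\theta}{U_0(y-lD)}\,dy,\qquad\Theta(z)=\re\sum_{l=0}^{2M-1}z_lK_l\phi_le^{\ii x},\qquad\theta^\perp=\theta-\Theta(z).
\]
By the definition of $\cP$, the amplitudes of $\Theta(z)$ are $z$. Hence $\theta\mapsto\theta^\perp$ is a projection that annihilates the range of $\Theta$. It is bounded for $\nm\cdot*$, uniformly in $N$.

\begin{Lem}\label{lem:coercive}
With $Q_+=\max\{Q,0\}$, one has
\[
\nm{\theta^\perp}*^2\leq C\big(Q_+(\theta)+N^{-1/2}|z|^2\big),\qquad|Q(\Theta(z))|\leq CN^{-1/2}|z|^2.
\]
\end{Lem}

\begin{proof}
With $F=\theta/\sqrt\varrho$ and $T=\sqrt\varrho\,(-\Delta)^{-1}\Pi\sqrt\varrho$, we have $Q=\langle(1-T)F,F\rangle$. Note that $|\sqrt\varrho-\sum_l\sqrt{K_l}|\leq CN^{-1/2}$, and that the kernel of $\Delta^{-1}\Pi$ between different layers is $O(e^{-D})=O(N^{-1})$. Therefore
\[
T=\sum_lT_l+O(N^{-1/2})
\]
in operator norm. Here $T_l$ vanishes on functions of $y$ alone, and acts on the mode $e^{\ii kx}$, $k\neq0$, as $\sqrt{K_l}(k^2-\partial_y^2)^{-1}\sqrt{K_l}$, with the inverse taken on the line. The $T_l$ act on disjoint sets.

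We apply the Birman--Schwinger principle. The operator $1-\partial_y^2-K_l$ is nonnegative, with kernel spanned by $\phi_l$. So for $|k|=1$ the largest eigenvalue of the compact operator $T_l$ is $1$, it is simple, and its eigenfunction is $\sqrt{K_l}\phi_l$. For $|k|\geq2$ we have $k^2-\partial_y^2\geq K_l+3$, so the norm is at most $(1+3/\nm{K^0}{L^\infty})^{-1}$. Thus $1-\sum_lT_l$ is nonnegative, has a spectral gap independent of $N$, and has kernel
\[
\Big\{\re\sum_lz_l'\sqrt{K_l}\phi_le^{\ii x}:z'\in\mathbb C^{2M}\Big\}.
\]
The element with coefficients $z'$ differs from $\Theta(z')/\sqrt\varrho$ by $O(\sqrt b|z'|)$ in $L^2$. This proves the second inequality. It also shows that $\nm{\theta-\Theta(z')}*^2\leq C(Q_++N^{-1/2}\nm\theta*^2)$ for some $z'$. Applying the projection gives the same bound for $\nm{\theta^\perp}*^2$. Since $\nm\theta*\leq\nm{\theta^\perp}*+C|z|$, the first inequality follows by absorption.
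\end{proof}

The amplitudes will be governed by the $2M\times2M$ matrix
\[
(Jz)_l=\ii\gamma(-r)^l(z_{l-1}+z_{l+1}),\qquad z_{-1}=z_{2M}=0,\qquad\gamma=2C_+C_-/\cP,
\]
which does not depend on $N$. Since $J_{l,l+1}J_{l+1,l}=\gamma^2r^{2l+1}>0$, a diagonal similarity turns $J$ into a real symmetric tridiagonal matrix with zero diagonal and positive off-diagonal entries. Its size is even. Hence its eigenvalues are simple and of the form $\pm\lambda_a$, where $0<\lambda_1<\dots<\lambda_M$, and no eigenvector vanishes at $l=0$. Normalize the eigenvectors of $J$ to equal one at $l=0$. Let $p,q\in\mathbb C^M$ be the coordinates of $z$ along those with positive and negative eigenvalues, respectively. Then
\begin{align}\label{eq:z0}
z_0=\sum_{a=1}^M(p_a+q_a).
\end{align}
We consider the cone
\begin{align}\label{def:cone}
|q|\leq N^{-1/10}|p|,\qquad Q\leq N^{-2/5}|p|^2,\qquad S\leq N^{j+3}|p|.
\end{align}
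In it, Lemma \ref{lem:coercive} and \eqref{est:BS} give
\begin{align}\label{est:cone}
\nm{\theta^\perp}*\leq CN^{-1/5}|p|,\qquad\nm\theta*\leq C|p|,\qquad\nm v{L^\infty}\leq N^{1/100}|p|.
\end{align}
For the last bound we interpolate $L^{2+\delta}$ between $L^2$ and $L^\infty$, with $\delta$ small in terms of $j$.

\begin{Lem}\label{lem:ode}
Let $\theta$ be a smooth solution of \eqref{eq:theta}. Whenever \eqref{def:cone} holds and $|p|\leq N^{-3/2}$,
\begin{align}\label{est:ode}
\Big|\frac{dz}{dt}-\frac{Jz}N\Big|\leq CN^{-6/5}|p|,\qquad\frac{dQ}{dt}\leq CN^{-1.48}|p|^2,\qquad\frac{d^+S}{dt}\leq CN^{-1.48}N^{j+3}|p|,
\end{align}
where $d^+/dt$ is the upper right derivative.
\end{Lem}

\begin{proof}
\emph{The amplitudes.} On $\supp\xi_l$ we have $U=(-r)^lU_0(\cdot-lD)+O(b)$ in $C^2$. We test \eqref{eq:theta} against the function that defines $z_l$, integrating by parts in the nonlinear and viscous terms. This gives
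\[
\frac{dz_l}{dt}=-\frac{\ii(-r)^l}{\cP}\int\xi_l\phi_l(\hat\theta+K_l\hat\psi)\,dy+O\big((b+\eps+\nm v{L^\infty})\nm\theta{L^2}\big).
\]
The error is $O(N^{-1.49}|p|)$. Since $\hat\theta=(\partial_y^2-1)\hat\psi$, we have $\int K_l\phi_l\hat\psi=-\int\tilde\phi_l\hat\theta$. The main term is therefore
\[
\frac{\ii(-r)^l}{\cP}\int(\tilde\phi_l-\xi_l\phi_l)\,\hat\theta\,dy.
\]
The function $\tilde\phi_l-\xi_l\phi_l$ is bounded in $L^2$, and it is $O(N^{-1})$ on $\supp K$. Thus $\int\varrho\,|\tilde\phi_l-\xi_l\phi_l|^2\leq CN^{-2}$, and $\theta^\perp$ contributes at most $CN^{-1}\nm{\theta^\perp}*\leq CN^{-6/5}|p|$. By \eqref{eq:tails}, $\int\phi_lK_{l\pm1}\phi_{l\pm1}=2C_+C_-/N$, while all other layers contribute $O(N^{-2})$. Hence $\Theta(z)$ contributes $(Jz)_l/N+O(N^{-2}|p|)$.

\emph{The quadratic form.} Let $\Psi=\theta/\varrho+\psi$, so that $\frac12\frac{dQ}{dt}=\int\Psi\,\partial_t\theta$. Put $e=U''+\varrho(U-\sfc)$. By (P2), $|e|\leq CbN^{j+1}$, and
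\[
U\partial_x\theta-U''\partial_x\psi=\varrho(U-\sfc)\partial_x\Psi+\sfc\,\partial_x\theta-e\,\partial_x\psi.
\]
The first term is orthogonal to $\Psi$. The second contributes
\[
\int\sfc\,\Psi\,\partial_x\theta=\int\sfc\,\psi\,\partial_x\Delta\psi=\int\sfc'\,\partial_x\psi\,\partial_y\psi.
\]
The part of $\theta$ outside $\supp K$ has $L^2$--norm at most $\sqrt b\nm\theta*$. By (P4), the rest has an effect on $\supp\sfc'$ that is exponentially small in $\sqrt N$. So this integral is $O(bN^{j+1}\nm\theta*^2)$. Since $\nm\Psi{L^2}\leq Cb^{-1/2}\nm\theta*$, the third term contributes $O(\sqrt bN^{j+1}\nm\theta*^2)=O(N^{-4}\nm\theta*^2)$. For the nonlinear and viscous terms, \eqref{est:rho} and \eqref{est:cone} give
\begin{align*}
-\int\Psi\,v\cdot\nabla\theta&=-\frac12\int\frac{\varrho'}{\varrho^2}v_2\theta^2+\int\theta\,v\cdot\nabla\psi\leq CN^{1/50}|p|^3,\\
\eps\int\Psi\Delta\theta&=-\eps\int\frac{|\nabla\theta|^2}\varrho+\eps\int\frac{\varrho'}{\varrho^2}\theta\,\partial_y\theta+\eps\nm{\Pi\theta}{L^2}^2\leq C\eps N^{1/50}|p|^2.
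\end{align*}
Since $|p|\leq N^{-3/2}$, the bound on $dQ/dt$ follows.

\emph{The supremum.} The function $\zeta=\theta/\varrho$ solves
\[
\partial_t\zeta+\mathbf u\cdot\nabla\zeta-2\eps\frac{\varrho'}\varrho\partial_y\zeta-\eps\Delta\zeta=\frac{U''}\varrho v_2+\Big(\eps\frac{\varrho''}\varrho-v_2\frac{\varrho'}\varrho\Big)\zeta.
\]
By the maximum principle,
\[
\frac{d^+S}{dt}\leq CN^{j+1}\nm v{L^\infty}+C\big(\eps/b+N^{1/100}\nm v{L^\infty}\big)S.
\]
Now use \eqref{cond:eps}, \eqref{def:cone}, and \eqref{est:cone}.
\end{proof}

\begin{Prop}\label{prop:ancient}
Let $p^*\in\mathbb C^M$ with $0<|p^*|\leq N^{-7/4}$. There is a smooth solution of \eqref{eq:theta} on $(-\infty,nN]$ that satisfies \eqref{def:cone} at all times, and for which
\begin{align}
|p(t)|&\leq e^{\lambda_1t/(2N)}|p^*|,&&t\leq0,\label{est:past}\\
p_a(t)&=e^{\lambda_at/N}p_a^*+O(N^{-1/5}|p^*|),&&0\leq t\leq nN.\label{est:future}
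\end{align}
\end{Prop}

\begin{proof}
While \eqref{def:cone} holds and $0<|p|\leq N^{-3/2}$, Lemma \ref{lem:ode} gives
\begin{align}\label{est:growth}
\frac{\lambda_1}{2N}|p|\leq\frac{d|p|}{dt}\leq\frac CN|p|,\qquad\frac{d^+|q|}{dt}\leq CN^{-6/5}|p|.
\end{align}
The right sides of \eqref{def:cone} then increase at rates at least $cN^{-1.1}|p|$, $cN^{-1.4}|p|^2$, and $cN^{-1}N^{j+3}|p|$. For large $N$, these exceed the bounds in \eqref{est:growth} and \eqref{est:ode} for the rates of the left sides.

Start from $\Theta(z)$, where $z$ has coordinates $(p^0,0)$ and $0<|p^0|\leq N^{-3/2}$. We have $S(\Theta(z))\leq C|p^0|$, so by Lemma \ref{lem:coercive} the inequalities \eqref{def:cone} hold strictly at the start. They therefore persist until the time $T_*(p^0)$ at which $|p|=N^{-3/2}$.

Fix $T>0$. The map $p^0\mapsto p(\min\{T,T_*(p^0)\})$, extended by $0\mapsto0$, is continuous on the closed ball of radius $N^{-3/2}$, by \eqref{est:growth} and continuous dependence on the data. It is the identity on the boundary, so it is onto by Brouwer's theorem. After a shift of time we obtain a solution on $[-T,0]$ that lies in the cone and has $p(0)=p^*$. By \eqref{est:growth}, it continues in the cone up to time $nN$, with $|p|\leq C|p^*|$. It satisfies \eqref{est:past} by \eqref{est:growth}, and \eqref{est:future} by \eqref{est:ode}.

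The vorticities of these solutions are bounded independently of $T$. By parabolic regularity, a subsequence converges smoothly on compact time intervals as $T\to\infty$. The limit has the stated properties.
\end{proof}

\subsection{Mixing down to the viscous scale}\label{sect:mix}
We now choose $p^*$. Since $M-1=2(n+2)$, there is a nontrivial real sum
\[
A(\tau)=\sum_{a=1}^MA_ae^{\lambda_a\tau}
\]
with $A=A'=0$ at $\tau=0,1,\dots,n+1$. By Rolle's theorem, such a sum has at most $M-1$ real zeros, counted with multiplicity. So these zeros are exactly double and there are no others. We choose the sign so that $A\geq0$. The function $A$ depends only on $j$.

The following lemma is proved in Appendix \ref{sect:app}.

\begin{Lem}\label{lem:pendulum}
Let $R$ be sufficiently large in terms of $n$ and $A$, and let $\Omega=R^{40}$. Let $\Phi_\tau$ be the flow, from time $0$, of
\begin{align}\label{eq:pendulum}
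\frac{dx}{d\tau}=Y+E_1(x,Y,\tau),\qquad\frac{dY}{d\tau}=-\Omega^2A(\tau)\sin x+E_2(x,Y,\tau).
\end{align}
Suppose that for $0\leq\tau\leq n$ the field $E$ is smooth and divergence-free, with $\nm{E(\cdot,\tau)}{C^1}\leq\Omega^{-2}$ on the rectangle $\{|x|\leq1,\ |Y|\leq\Omega\}$. Then there is a set $\cG$ of area at least one, whose trajectories stay in this rectangle for $0\leq\tau\leq n$, such that
\[
|\cG\cap B\cap\Phi_m^{-1}(B')|\leq R^{-4m}
\]
for every even $m\in[2,n]$ and all Borel sets $B,B'$ of diameter at most $\Omega^{-1}R^{-m}$.
\end{Lem}

\begin{Prop}\label{prop:H}
Let $R=N^{1/4000}$ and $\Omega=N^{1/100}$. Let $\theta$ be the solution given by Proposition \ref{prop:ancient} with $p_a^*=-N^{-2}\Omega^2A_a/\phi(0)$. Then $\omega=-U'+\theta$ satisfies
\[
H:=\sup_{t\leq nN}\nm{\nabla\omega(t)}{L^2}\geq N^{-18j}\eps^{-1/2}.
\]
\end{Prop}

\begin{proof}
Note that $|p^*|$ is comparable to $N^{-1.98}$, so Proposition \ref{prop:ancient} applies.

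\emph{Step 1: Rough bounds.} In the equation $\partial_t\theta+\mathbf u\cdot\nabla\theta-\eps\Delta\theta=U''v_2$, the quantities $\theta$, $\mathbf u$, $U''v_2$, and $\eps^{-1}$ are all bounded by $N^C$. The interior gradient estimate for parabolic equations gives $\nm{\nabla\theta}{L^\infty}\leq N^C$. We also have $\nm\theta{L^\infty}\leq CN^{j+3/2}$. Taking $\rho$ to be a large negative power of $N$ in \eqref{est:log}, we obtain
\begin{align}\label{est:lip}
\nm{\nabla\mathbf u}{L^\infty}\leq N^{j+2}.
\end{align}
Since $\theta(t)\to0$ in $L^2$ as $t\to-\infty$, we have $H\geq\nm{U''}{L^2}\geq c$, and hence $\nm{\nabla\theta}{L^2}\leq2H$.

\emph{Step 2: The motion of the particles.} Let $0\leq t\leq nN$. On $\{|y|\leq2y_0\}$ we have $K=0$, so $\theta^\perp=\theta$ and $|\theta|\leq bS\leq N^{-j-7}|p|$ there. By \eqref{est:cone} and the local form of \eqref{est:log}, the velocity induced by $\theta^\perp$ is $O(N^{-1/5}|p^*|)$ in $C^1(\{|y|\leq y_0\})$. The stream function of $\Theta(z)$ is $-\re\sum_lz_l\tilde\phi_le^{\ii x}$. On the same strip it equals $-\re(z_0e^{\ii x})\phi+O(|z|/N)$ in $C^2$. Using \eqref{eq:z0}, \eqref{def:cone}, and \eqref{est:future}, we arrive at
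\[
v=N^{-2}\Omega^2\Big[A(t/N)\,\nabla^\perp\Big(\frac{\phi(y)}{\phi(0)}\cos x\Big)+O(N^{-1/10})\Big]\quad\text{in }C^1(\{|y|\leq y_0\}).
\]
On this strip, $U'=1+O(b)$ and $U(0)=0$. In the variables $\tau=t/N$ and $Y=Ny$, the trajectories of $\mathbf u$ therefore solve \eqref{eq:pendulum}, where $E$ is divergence-free and
\[
\nm E{C^1(\{|Y|\leq\Omega\})}\leq C\big(b\Omega+\Omega^3N^{-1}+\Omega^2N^{-1/10}\big)\leq\Omega^{-2}.
\]

Since $R^{2n}=N^{40j^2}$, condition \eqref{cond:eps} lets us choose an even $m\in[2,n]$ such that
\begin{align}\label{def:ell}
\ell:=N^{-2}R^{-m}\quad\text{satisfies}\quad\sqrt\eps\leq\ell\leq N\sqrt\eps.
\end{align}
Let $\Phi$ be the flow of $\mathbf u$ from time $0$ to time $mN$. Let $\cD$ be a union of squares of a grid of side $\ell$, with
\[
\{|x|\leq1,\ |y|\leq\Omega/N\}\subset\cD\subset\{|x|\leq2,\ |y|\leq y_0\}.
\]
In the variables $(x,Y)$, each square has diameter at most $2N\ell\leq\Omega^{-1}R^{-m}$. Lemma \ref{lem:pendulum} provides a set $\cG\subset\cD$ with $\Phi(\cG)\subset\cD$ such that, in the variables $(x,y)$,
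\begin{align}\label{est:mixing}
|\cG|\geq N^{-1},\qquad|\cG\cap B\cap\Phi^{-1}(B')|\leq N^{-1}R^{-4m}=N^7|B||B'|
\end{align}
for all squares $B,B'$ of $\cD$.

\emph{Step 3: Approximate transport.} We have $(\partial_t+\mathbf u\cdot\nabla)\omega=\eps\Delta\theta$. Let $\omega_\ell$ be the mollification of $\omega$ at scale $\ell$. The elementary commutator estimate (compare \cite{DL}), together with \eqref{est:lip} and \eqref{def:ell}, gives
\[
\nm{(\partial_t+\mathbf u\cdot\nabla)\omega_\ell}{L^2}\leq C\ell\nm{\nabla\mathbf u}{L^\infty}\nm{\nabla\omega}{L^2}+C\eps\ell^{-1}\nm{\nabla\theta}{L^2}\leq CN^{j+2}\ell H.
\]
Also $\nm{\omega-\omega_\ell}{L^2}\leq C\ell H$, and $\nm{\theta(-N^2)}{L^2}\leq Ce^{-\lambda_1N/2}\leq\ell H$ by \eqref{est:past}.

For a particle located at $X$ at time $0$, let $\tilde\omega(X)$ be the value of $-U'$ at its position at time $-N^2$. We integrate along the flow, which preserves area, and obtain
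\[
\nm{\omega(0)-\tilde\omega}{L^2}+\nm{\omega(mN)\circ\Phi-\tilde\omega}{L^2}\leq CN^{j+4}\ell H.
\]
Let $g_0$ and $g_1$ be the functions on $\cD$ obtained by averaging $\omega(0)$ and $\omega(mN)$ over each square. Put $\eta=N^{j+5}\ell H$. The Poincar\'e inequality on the squares yields
\begin{align}\label{est:g}
\nm{g_0-\tilde\omega}{L^2(\cD)}\leq\eta,\qquad\nm{g_0-g_1\circ\Phi}{L^2(\cG)}\leq\eta.
\end{align}

\emph{Step 4: The number $\eta$ cannot be small.} By \eqref{est:cone} and \eqref{est:past},
\[
\int_{-\infty}^0\nm v{L^\infty}dt\leq CN^{1.01}|p^*|\leq y_0.
\]
So the particles that occupy $\cD$ at time $0$ come from $\{|y|\leq2y_0\}$. There $U'=1+bg$ with $g''<0$. Since the flow preserves area,
\[
|\{X\in\cD:|\tilde\omega-a|\leq s\}|\leq C\sqrt{s/b}\qquad\text{for all }a\in\R,\ s>0.
\]
By \eqref{est:g} and Chebyshev's inequality,
\begin{align}\label{est:level}
|\{X\in\cD:|g_0-a|\leq\sqrt\eta\}|\leq\eta+C\eta^{1/4}b^{-1/2}\qquad\text{for all }a\in\R.
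\end{align}
On the other hand, $|g_0-g_1\circ\Phi|\leq\sqrt\eta$ on $\cG$ outside a set of area at most $\eta$. We sum \eqref{est:mixing} over the pairs $(B,B')$ for which the value of $g_0$ on $B$ and the value of $g_1$ on $B'$ differ by at most $\sqrt\eta$. Applying \eqref{est:level} for each $B'$, we find
\[
N^{-1}-\eta\leq N^7|\cD|\big(\eta+C\eta^{1/4}b^{-1/2}\big).
\]
This is false if $\eta\leq b^2N^{-36}$, since the right side is then $O(N^{-2})$. Hence $\eta>N^{-4j-56}$. By \eqref{def:ell}, $H\geq N^{-5j-62}\eps^{-1/2}$, and $5j+62\leq18j$ because $j\geq5$.
\end{proof}

\subsection{Sharpness: Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:interp}}\label{sect:end}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For small $\nu$, let $i$ be the index for which
\[
N_{i+1}^{-j_{i+1}^2}<\nu\leq N_i^{-j_i^2},
\]
and write $N=N_i$ and $j=j_i$. Then $j\to\infty$ as $\nu\to0$. Since $N_{i+1}=N^{10}$ and $j_{i+1}^2\leq2j^2$, we have $\nu\geq N^{-20j^2}$. The number \eqref{def:eps} therefore satisfies
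\[
N^{-40j^2}\leq\eps\leq N^{-2j^2+j+2}\leq N^{-2j-12},
\]
which is \eqref{cond:eps}. The solution in Proposition \ref{prop:H} is bounded for negative times, so it corresponds to a trajectory on $\cA$. By \eqref{eq:scale},
\[
\cR_2\geq\nu^{-2}N^{-19j+1/2}\eps^{-1/2}\geq\nu^{-3}N^{-20j}\geq\nu^{-3+20/j}.
\]
Since $G$ is a fixed multiple of $\nu^{-2}$, there are $u_\nu\in\cA$ with $\nm{u_\nu}{\dot H^2}\geq\nu G^{3/2-o(1)}$.

Let $\kappa=G^{1/2-\delta}$. By interpolation, \eqref{est:mean}, and Theorem \ref{thm:upper} with $k=3$,
\begin{align*}
\nm{u_\nu}{\dot H^2}^2&\leq\kappa^2\nm{u_\nu}{\dot H^1}^2+\nm{(1-P_\kappa)u_\nu}{\dot H^1}\nm{u_\nu}{\dot H^3}\\
&\leq\nu^2G^{3-2\delta}+C_f\,\nu G^2\nm{(1-P_\kappa)u_\nu}{\dot H^1},
\end{align*}
where $C_f$ depends only on $f$. This proves \eqref{eq:tail}. It follows that, for $s\geq1$,
\[
\nm{u_\nu}{\dot H^s}\geq\kappa^{s-1}\nm{(1-P_\kappa)u_\nu}{\dot H^1}\geq\nu G^{(s+1)/2-(s-1)\delta-o(1)}.
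\]
Since $\delta$ is arbitrary, this and Theorem \ref{thm:upper} give \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:interp}]
Part (i) follows at once from Theorem \ref{thm:upper}. For (ii) we may assume that $\nm{u_\nu-I_hu_\nu}{\dot H^1}\leq\nu G$, so that $\nm{I_hu_\nu}{\dot H^1}\leq2\nu G$. With $\kappa=G^{(1-\delta)/2}$, inequality \eqref{eq:inverse} gives
\[
\nm{(1-P_\kappa)I_hu_\nu}{\dot H^1}\leq\frac{2c_0\nu G}{\kappa h}\leq2c_0\nu G^{1-\delta/2}.
\]
The claim follows from \eqref{eq:tail} and the triangle inequality.
\end{proof}

\appendix

\section{The Modulated Pendulum}\label{sect:app}

We prove Lemma \ref{lem:pendulum}. Constants depend only on $n$ and $A$, and a dot denotes $d/d\tau$. Let $\mu=\Omega\sqrt A$ and $d=\dist(\tau,\Z)$, so that $\mu$ is comparable to $\Omega d$ on $[0,n+1]$.

We first record the behavior of the linear equation $\ddot\varphi+\mu^2\varphi=0$. Fix $0\leq l\leq n$, and let $\vartheta=\int_{l+1/2}^\tau\mu$. The Liouville--Green theorem \cite[Chapter 6, Theorem 2.2]{Olv} provides a solution $\varphi_l=\mu^{-1/2}e^{\ii\vartheta}(1+e_l)$ on $(l,l+1)$ with
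\[
|e_l|,\ \mu^{-1}|\dot e_l|\leq\exp\bigg|\int_{l+1/2}^\tau\mu^{-1/2}\Big|\frac{d^2}{d\tau^2}\mu^{-1/2}\Big|\bigg|-1.
\]
We extend it to all $\tau$ as a solution. Evaluation at the midpoint gives $\im(\bar\varphi_l\dot\varphi_l)=1$. The integral is $O(\Omega^{-1}d^{-2})$. Hence, for $\tau\in(l,l+1)$ with $d\geq\Omega^{-1/2}$,
\begin{align}\label{eq:wkb}
\varphi_l=\mu^{-1/2}e^{\ii\vartheta}\big(1+O(\Omega^{-1}d^{-2})\big),\qquad\dot\varphi_l=\ii\mu^{1/2}e^{\ii\vartheta}\big(1+O(\Omega^{-1}d^{-2})\big).
\end{align}
Within $\Omega^{-1/2}$ of the endpoints, Gronwall's inequality in the variable $\Omega^{1/2}\tau$ gives $|\varphi_l|\leq C\Omega^{-1/4}$ and $|\dot\varphi_l|\leq C\Omega^{1/4}$. Thus, on $[l,l+1]$,
\begin{align}\label{est:phi}
|\varphi_l|\leq C\Omega^{-1/4},\qquad|\dot\varphi_l|\leq C\Omega^{1/2},\qquad\mu|\varphi_l|^2\leq C.
\end{align}

The next lemma says that passage through a zero of $A$ is not a rotation.

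\begin{Lem}\label{lem:squeeze}
For $0\leq l<n$, write $\varphi_l=\alpha_l\varphi_{l+1}+\bar\beta_l\bar\varphi_{l+1}$. Then $|\alpha_l|^2-|\beta_l|^2=1$, and $c\leq|\beta_l|\leq C$ for large $\Omega$.
\end{Lem}

\begin{proof}
The identity and the upper bound follow by taking Wronskians at $\tau=l+1$. Suppose that $\beta_l\to0$ along a sequence $\Omega\to\infty$. Let $s=(\Omega^2\ddot A(l+1)/2)^{1/4}(\tau-l-1)$. A subsequence of $\Omega^{1/4}\varphi_l$ converges, locally in $C^1$, to a solution $F$ of $F''+s^2F=0$. The Wronskian shows that $F\neq0$. By \eqref{eq:wkb}, applied to $\varphi_l$ on the left and to $\varphi_{l+1}$ on the right,
\[
F'-\ii|s|F=O(|s|^{-3/2})\qquad\text{as }s\to\pm\infty.
\]
For $s>0$, the even and odd solutions are $\sqrt sJ_{-1/4}(s^2/2)$ and $\sqrt sJ_{1/4}(s^2/2)$. Up to a common factor, they behave like $s^{-1/2}\cos(s^2/2-\pi/8)$ and $s^{-1/2}\cos(s^2/2-3\pi/8)$. Let $c_1,c_2$ be the coefficients of $F$ in this basis. The condition at $+\infty$ gives $c_1=-e^{\ii\pi/4}c_2$, and the condition at $-\infty$ gives $c_1=e^{-\ii\pi/4}c_2$. Hence $F=0$, a contradiction.
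\end{proof}

On $[l,l+1]$ we use the complex coordinate $w$ defined by
\begin{align}\label{def:w}
x=R\re(w\varphi_l),\qquad Y=R\re(w\dot\varphi_l),\qquad\text{that is,}\qquad w=\frac{\ii}R\big(\bar{\dot\varphi}_lx-\bar\varphi_lY\big).
\end{align}
The map $w\mapsto(x,Y)$ multiplies areas by $R^2$. By \eqref{est:phi}, it sends any fixed disk into $\{|x|\leq1,\ |Y|\leq\Omega\}$ when $R$ is large. Let $\cT_l$ be the flow of \eqref{eq:pendulum} from $l$ to $l+1$ in this coordinate. At time $l+1$, the change to the next coordinate is
\[
\cS_lw=\alpha_lw+\beta_l\bar w.
\]
Both $\cT_l$ and $\cS_l$ preserve area.

\begin{Lem}\label{lem:twist}
Let $\cT^\tau(w)=w\exp(-\ii R^2|w|^2\tau/16)$. On any fixed disk, $\cT_l=\cT^1+O(R^{-6})$ in $C^1$. Moreover, $|w|$ changes by $O(R^{-6})$ during $[l,l+1]$.
\end{Lem}

\begin{proof}
In this proof, error terms are measured in $C^1$ with respect to $w$, on a slightly larger disk and uniformly in $\tau$. Write $\varphi=\varphi_l$, and recall that $\Omega^{-1/2}=R^{-20}$. By \eqref{def:w} and \eqref{est:phi},
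\begin{align*}
\dot w&=-\frac{\ii}R\mu^2\bar\varphi\,(x-\sin x)+\frac{\ii}R(\bar{\dot\varphi}E_1-\bar\varphi E_2)\\
&=-\frac{\ii R^2}{48}\mu^2\bar\varphi\,(w\varphi+\bar w\bar\varphi)^3+O(R^{-16}).
\end{align*}
The functions $\mu^2|\varphi|^4-1$, $\mu^2|\varphi|^2\varphi^2$, and $\mu^2\varphi^4$ are bounded, and their primitives are $O(\Omega^{-1/2})$. Indeed, the set $\{d\leq\Omega^{-1/2}\}$ and the errors in \eqref{eq:wkb} each contribute $O(\Omega^{-1/2})$. The remaining integrals, of $e^{2\ii\vartheta}$ and $e^{4\ii\vartheta}$, are $O(\Omega^{-1/2})$ after one integration by parts. Consequently,
\[
\dot w=-\frac{\ii R^2}{16}|w|^2w+R^2\sum_{a=0}^3\dot b_a(\tau)w^a\bar w^{3-a}+O(R^{-16}),\qquad|b_a|\leq CR^{-20},\quad|\dot b_a|\leq C.
\]
The variable $\tilde w=w-R^2\sum_ab_aw^a\bar w^{3-a}=w+O(R^{-18})$ then satisfies
\[
\dot{\tilde w}=-\frac{\ii R^2}{16}|\tilde w|^2\tilde w+O(R^{-16}).
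\]
For $|\tau|\leq1$, the maps $\cT^\tau$ preserve $|w|$, and have first derivatives $O(R^2)$ and second derivatives $O(R^4)$. Hence $\cT^{l-\tau}(\tilde w)$ moves under a vector field that is $O(R^{-10})$. In particular, trajectories do not leave the larger disk, and
\[
\cT_l=\big(\mathrm{id}+O(R^{-18})\big)\circ\cT^1\circ\big(\mathrm{id}+O(R^{-10})\big)=\cT^1+O(R^{-6}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pendulum}]
For $w_0$ in the annulus $\{1\leq|w_0|\leq2\}$, put $\zeta_l=\cT_l(w_l)$ and $w_{l+1}=\cS_l\zeta_l$, for $0\leq l<n$. By Lemmas \ref{lem:squeeze} and \ref{lem:twist}, these orbits stay in a fixed disk. The corresponding trajectories therefore stay in the rectangle.

Write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product on $\mathbb C$. A computation gives
\[
\langle\cS_l\zeta,\cS_l(\ii\zeta)\rangle=-2\im(\alpha_l\bar\beta_l\zeta^2).
\]
By Lemma \ref{lem:squeeze}, $|\alpha_l\beta_l|\geq c$. So the part of the disk on which this form is smaller than $c_1$ in modulus has area tending to zero with $c_1$, uniformly in $R$. Each map $w_0\mapsto\zeta_l$ is injective and preserves area. We may therefore fix $c_1>0$, independent of $R$, such that the set $\cG$ of those $w_0$ in the annulus with
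\begin{align}\label{def:good}
|\langle\cS_l\zeta_l,\cS_l(\ii\zeta_l)\rangle|\geq c_1,\qquad0\leq l<n,
\end{align}
has area at least one. Its area in the variables $(x,Y)$ is larger still.

By \eqref{def:w} and \eqref{est:phi}, the sets $B$ and $B'$ have diameter at most $h=R^{-m-20}$ in the coordinates $w_0$ and $w_m$. Take two points $w_0,w_0'$ of $\cG\cap B\cap\Phi_m^{-1}(B')$ on the same ray from the origin, and put $\delta_l=w_l'-w_l$. By Lemma \ref{lem:twist},
\[
cR^{-2}|\delta_l|\leq|\delta_{l+1}|\leq CR^2|\delta_l|.
\]
We have $|\delta_0|,|\delta_m|\leq h$, and each $l\leq m$ lies within $m/2$ of $0$ or of $m$. Thus $|\delta_l|\leq CR^mh\leq R^{-4}$ for all $l\leq m$. Taylor's formula for $\cT^1$ and Lemma \ref{lem:twist} now give
\[
\delta_{l+1}=-\frac{R^2}8\langle w_l,\delta_l\rangle\,\cS_l(\ii\zeta_l)+O(|\delta_l|).
\]
Suppose that $|\langle w_l,\delta_l\rangle|\geq c|\delta_l|$. This holds for $l=0$, because $\delta_0$ is radial. By \eqref{def:good},
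\[
|\langle w_{l+1},\delta_{l+1}\rangle|\geq cR^2|\langle w_l,\delta_l\rangle|,\qquad|\delta_{l+1}|\leq CR^2|\langle w_l,\delta_l\rangle|.
\]
So the same property holds at $l+1$. After $m\leq n$ steps we obtain $|\delta_m|\geq cR^{2m}|\delta_0|$, and hence $|\delta_0|\leq ChR^{-2m}$.

The set $\cG\cap B\cap\Phi_m^{-1}(B')$ therefore meets each ray in a set of length at most $ChR^{-2m}$, and it lies in a sector of angle at most $Ch$. Its area in the variables $(x,Y)$ is at most $CR^2h^2R^{-2m}\leq R^{-4m}$.
\end{proof}

\end{document}
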